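# FORGING THE LEDGER: SHARP LIMITS ON BLACK-BOX AUDITS OF VERIFIER-IN-THE-LOOP REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model that receives verifier feedback may also receive the hidden answer through an unlogged path. The verifier-bit ledger certifies such a path without knowing how the verifier works, but only when feedback carries a few bits. We determine how far audits of this kind can go. We consider $T$-round protocols over finite alphabets, and audits that choose the hidden specification, read $N$ logged episodes, cannot overwrite feedback, and control false alarms for every honest verifier and policy. The governing quantity is a running *balance*: the randomness of the feedback given the specification, minus the information that the policy's replies reveal about it. A deployment whose balance falls below a fixed negative level with noticeable probability can be caught. A deployment whose balance stays high can be *forged*: honest deployments reproduce its logs, and the worst-case error is exactly the extinction probability of a branching process. At fixed confidence, the smallest balance that guarantees escape is $\ln(T/2)+\ln\ln N+o(1)$ nats as $T,N\to\infty$ if no context (instance and seed) is reused. It is $\ln(TNr)+O(1)$ nats if each context may be used $r$ times, for $2\le r\le N$. At balance zero, the guarantee $1-1/e$ known from one-round channel simulation becomes $(2+o(1))/T$, which is optimal.

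## 1 INTRODUCTION

In verifier-in-the-loop reasoning, a policy revises its candidates using feedback computed from a hidden specification, which we call the *key*. An evaluator would like to know whether the logged feedback was the only route from the key to the policy. The verifier-bit ledger (Anonymous, 2026) tests this by re-keying the harness to a decoy and comparing the drop in success with a ceiling computed from the feedback budget. The test is valid for every verifier and policy, but its reach is short. With 4000 episodes and a decoy success rate of 5%, it tolerates about 2.5 bits of feedback.

That limit was derived for tests based on average uplift. A better audit could read whole logs, choose keys adaptively, replay seeds, and be designed against the leak it suspects. We ask which leaks such an audit can certify.

The difficulty is that the null hypothesis contains every honest verifier, including those whose apparently random wording steers the policy. A leak is invisible when such verifiers can account for the logs. Over several rounds, they must reproduce the joint law of all messages and replies, although each reply may use only the messages already sent. Randomness in an early message must therefore be able to explain information that appears much later.

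We track this with a running balance (Definition 3). A deployment has *reserve* $a$ if its balance stays at least $a$ nats from the first round onward. Every honest deployment has reserve zero. For finite alphabets and the audits of Definition 2, we prove the following.

- **Forgery.** A deployment with reserve $a$ is within total variation $\exp(-\sigma_Te^a)$ of a mixture of honest ones, for every key. Here $\sigma_1=1$, $\sigma_{j+1}=1-e^{-\sigma_j}$, and $\sigma_T\sim 2/T$. This is optimal for every $a$ and $T$ (Theorems 1 and 5).
- **Detection.** Suppose that, against every reference policy, some key drives the balance below $-\ln4$ with probability above $\epsilon$. Then an audit tailored to the deployment catches it in $\lceil 8\ln(1/\delta)/\epsilon\rceil$ episodes, with both error probabilities at most $\delta$ (Theorem 2).
- **Fresh episodes.** If contexts never repeat, the largest reserve that can still be caught is $\ln(1/\sigma_T)+\ln\ln N+o(1)$. We give its exact value for all $N$, $T$ and $\delta$ (Theorems 3 and 5).
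- **Replay.** If a context may be used $r$ times, with $2\le r\le N$, that reserve is $\ln(TNr)+O_\delta(1)$ (Theorems 4 and 5).

Thus the balance decides whether a leak can be certified, outside a window whose width we determine. The length of the feedback plays no direct role. At the ledger's operating point, with fresh seeds and logs containing only verdicts and the output, seven bits can be audited on a suitable task. Eight bits can hide a leak that raises success from 5% to 100% (Section 5).

## 2 RELATED WORK

**Verifier audits.** Anonymous (2026) introduces the re-keying intervention and the transcript-only null. Its uplift floor rests on honest protocols that attain its ceiling, so it constrains tests that look only at uplift. Our lower bounds apply to any function of the logs. Its residual audit assumes a known verifier mechanism and lies outside our class.

**Instrumental variables.** In one round, the key is an instrument, the feedback a treatment, the output an outcome, and the seed a confounder. Reserve zero is then the instrumental inequality of Pearl (1995), which Bonet (2001) showed to be insufficient. Gunsilius (2021) proved that continuous treatments make instrument validity untestable. Song et al. (2024) characterize the finite one-round model through Strassen's theorem, and we use the same kind of coupling step. Hiding structure in a variable that never repeats also underlies the hardness result of Shah & Peters (2020).

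**Channel simulation.** The closest result is due to Oufkir et al. (2024). They round a non-signaling simulation of a channel to a classical one with the optimal factor $1-1/e$, and reach error $1/t$ with $O(\ln\ln t)$ extra bits. Their tight example is a subset channel of Cubitt et al. (2011), which our example places at every node of a tree. They treat one round and do not prescribe the law of the message. With that law prescribed, the one-round bound is a form of fair contention resolution (Feige & Vondrák, 2010). Our replay construction uses the likelihood encoder (Cuff, 2013). Signaling through innocent-looking randomness is the principle of steganography (Hopper et al., 2002).

**Percolation on trees.** Lyons (1992) relates survival probabilities to flows and electrical resistance, and Marchal (1998) sharpens the relation. Pemantle & Peres (1994) compare general trees with symmetric ones. The induction in Theorem 1 follows this tradition.

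## 3 SETUP: LOGS, AUDITS, AND THE BALANCE

An episode has a key $y$ from a finite set and a *context*, comprising the instance and the policy's seed, from a countably infinite set. Its log is a history
$$h=(b_1,z_1,\dots,b_T,z_T).$$
Here $b_t$ is feedback from an alphabet of size $K_t$, and $z_t$ is the policy's reply, also from a finite alphabet. The last reply is the output. An opening candidate that does not depend on the key is part of the context. A log containing only the feedback transcript $\tau$ and the output $\hat y$ is the case $T=1$, with $b_1=\tau$.

Write $h_t$ for the first $t$ rounds. For a measure $\theta$ on histories and a prefix $v$, write $\theta(v)$ for the mass of the histories extending $v$.

The *audited deployment* is a family $P=(P_y)$. Each episode with key $y$ returns an independent draw from $P_y$. Every such family can be realized if an unlogged path gives the policy the key and fresh coins. We suppress dependence of $P$ on the context. The lower bounds are proved context by context, so they also allow such dependence when their hypotheses hold in each context.

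**Definition 1 (Honest deployment).** A *codebook* $c$ assigns a reply $c(b_{1:t})$ to every feedback prefix. It *offers* $h_t$ if $z_i=c(b_{1:i})$ for all $i\le t$. An honest deployment fixes one codebook for each context. In each episode, its verifier uses the context, the key and fresh coins to choose the feedback, and the policy replies according to the codebook.

An honest verifier can therefore choose any offered history, and no other. Let $\mathcal H$ be the set of families $(P^*_y)$ obtained by drawing a codebook independently of the key and then choosing an offered history. It is the convex hull of finitely many deterministic families. It contains the family that is uniform on histories for every key.

**Definition 2 (Audit).** Fix $0<\delta<1/2$. An *$(N,r)$-audit* adaptively chooses contexts and keys for $N$ episodes, uses no context more than $r$ times, and reads the histories. It must reject with probability at most $\delta$ on every honest deployment with the given alphabets. Its *power* is its rejection probability on $P$. It *catches* $P$ if its power is at least $1-\delta$.

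The audit may know $P$ and the scoring rule, and its computation is unlimited. The ledger's tests have $r=1$ when seeds do not repeat. Pairing the true and decoy arms on one seed gives $r=2$.

*Remark 1 (What the verifier sees).* In Anonymous (2026), the verifier reads the instance, the key and the current candidate. It can implement Definition 1 whenever the candidate carries the seed and the earlier feedback, which is invisible if candidates are not logged. If logged candidates cannot carry these data, take the context to be the instance alone. For $r=1$, our verifier's coins can be fixed in advance, so it needs no memory.

**Definition 3 (Balance and reserve).** A *blind policy* is a family of kernels $\rho(z_t\mid h_{t-1},b_t)$ that do not depend on the key. Put $\rho(h_t):=\prod_{i\le t}\rho(z_i\mid h_{i-1},b_i)$. The balance after round $t$ is
$$\beta_t:=\ln\frac{\rho(h_t)}{P_y(h_t)}=\sum_{i\le t}\left[\ln\frac1{P_y(b_i\mid h_{i-1})}-\ln\frac{P_y(z_i\mid h_{i-1},b_i)}{\rho(z_i\mid h_{i-1},b_i)}\right].$$
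For positive $k_1,\dots,k_T$, we say that $P$ *keeps the profile $(k_t)$ up to $\epsilon$* if some blind policy satisfies
$$P_y(\beta_t\ge\ln k_t\text{ for all }1\le t\le T)\ge1-\epsilon\qquad\text{for every }y.$$
When every $k_t=e^a$, we say that $P$ has *reserve $a$ up to $\epsilon$*. We omit "up to $\epsilon$" when $\epsilon=0$.

Each round deposits the surprisal of the feedback given the key, and withdraws what the reply reveals beyond a blind guess. Feedback determined by the key and the history deposits nothing, however long it is.

To compare with the ledger, give the key a prior and let $\rho$ be the conditional law of the reply given the log so far. The chain rule gives
$$\mathbb E\beta_t=\sum_{i\le t}H(b_i\mid h_{i-1})-I(y;h_t).$$
The mean balance is an entropy meter minus the information in the log.

**Lemma 1 (Honest deployments never overdraw).** *For every $P^*\in\mathcal H$ there is a blind policy with $P^*_y(v)\le\rho(v)$ for all keys $y$ and prefixes $v$. In particular, $P^*$ has reserve zero.*

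*Proof.* Let $\rho(v)$ be the probability that the random codebook offers $v$. For every next symbol $b$ we have $\sum_z\rho(vbz)=\rho(v)$. The ratios $\rho(vbz)/\rho(v)$ therefore define a blind policy, with arbitrary kernels where $\rho(v)=0$. A prefix can occur only if it is offered. □

## 4 THE FORGERY BOUND

We now prove a quantitative converse to Lemma 1. For a profile $(k_t)$, set $k_0=1$ and define
$$g_t(u):=1-(1-u/K_t)_+^{K_t},\qquad s_T:=1,\qquad s_{t-1}:=g_t\!\left(\frac{k_t}{k_{t-1}}s_t\right).\tag{1}$$
Write $s:=s_0$ and $\lambda:=\big(\sum_{t=1}^T1/k_t\big)^{-1}$.

Recall that $\sigma_1=1$ and $\sigma_{j+1}=1-e^{-\sigma_j}$. The difference $1/(1-e^{-u})-1/u$ lies in $[1/2,1]$ and tends to $1/2$ as $u\downarrow0$. Summing these increments gives the classical estimates for critical branching:
$$\frac1T\le\sigma_T\le\frac2{T+1},\qquad T\sigma_T\to2.\tag{2}$$

Suppose $P$ keeps the profile up to $\epsilon$, with blind policy $\rho$. Call a history *good* for $y$ if $\beta_t\ge\ln k_t$ in every round, and let $\theta_y$ be the restriction of $P_y$ to good histories. Its mass is at least $1-\epsilon$, and
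$$\theta_y(v)\le\rho(v)/k_t\quad\text{for every prefix $v$ of $t$ rounds},\quad 0\le t\le T.\tag{3}$$
Indeed, either $\theta_y(v)=0$, or $v$ begins a good history and $\theta_y(v)\le P_y(v)\le\rho(v)/k_t$.

**Theorem 1 (Forgery).** *If $P$ keeps the profile $(k_t)$ up to $\epsilon$, there is $P^*\in\mathcal H$ such that*
$$P^*_y(h)\ge s\,\theta_y(h)\qquad\text{for all }y,h.$$
*In particular, $\max_y\mathrm{TV}(P_y,P^*_y)\le\epsilon+1-s$. Moreover $1-s\le e^{-\lambda}$, and for the constant profile $k_t=e^a$,*
$$1-s\le\exp(-\sigma_Te^a).$$

*Proof.* We draw a codebook without looking at the key, show that it offers every set of good histories often enough, and then construct the verifier.

*The codebook.* Generate $c$ from the root down. Below an offered prefix $v$, draw the reply to each symbol $b$ from $\rho(\cdot\mid v,b)$, using independent coins at every node. A prefix $v$ is offered with probability $\rho(v)$. Given that $v$ is offered, the subtrees under different next symbols are independent.

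*The hitting bound.* Fix $y$ and a set $A$ of histories. We claim that
$$\Pr(c\text{ offers a history in }A)\ge s\,\theta_y(A).\tag{4}$$
Let $\theta$ be the restriction of $\theta_y$ to $A$. For a prefix $v$ of $t$ rounds with $\rho(v)>0$, put
$$\xi(v):=k_t\theta(v)/\rho(v),$$
which lies in $[0,1]$ by (3). Let $F(v)$ be the probability, given that $v$ is offered, that some offered extension of $v$ lies in $A$.

We prove $F(v)\ge s_t\xi(v)$ by downward induction on $t$. At $t=T$, either $\xi(v)=0$, or $v\in A$ and $F(v)=1$. For a prefix $v$ of $t-1$ rounds, put
$$u_b:=\sum_z\rho(z\mid v,b)F(vbz).$$
Prefixes with $\rho=0$ have $\theta=0$ and can be omitted. The induction hypothesis gives
$$\sum_bu_b\ge s_tk_t\sum_{b,z}\frac{\theta(vbz)}{\rho(v)}=\frac{k_t}{k_{t-1}}s_t\,\xi(v).$$
Independence and the arithmetic–geometric mean inequality give
$$F(v)=1-\prod_b(1-u_b)\ge g_t\Big(\sum_bu_b\Big).$$
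The function $g_t$ is nondecreasing and concave, with $g_t(0)=0$. Since $\xi(v)\le1$,
$$F(v)\ge g_t\!\left(\frac{k_t}{k_{t-1}}s_t\,\xi(v)\right)\ge\xi(v)\,s_{t-1}.$$
At the root this is (4).

*The verifier.* We use the supply–demand theorem (Gale, 1957). In a finite bipartite graph, all demands can be met along edges if and only if the demand of every set of vertices is at most the supply of its neighbors.

Give each codebook its probability as supply, and give each history demand $s\theta_y(h)$. Join a codebook to the histories it offers. By (4), the demands can be met. Send any unused supply to an arbitrary offered history. Dividing the flow out of $c$ by the probability of $c$ gives the verifier's rule for key $y$, and the resulting law satisfies $P^*_y\ge s\theta_y$.

The codebook law is the same for all keys, so $P^*\in\mathcal H$. Both $P_y$ and $P^*_y$ dominate $s\theta_y$, whose mass is at least $s-\epsilon$. This proves the total variation bound.

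*The estimates.* We have $g_t(u)\ge1-e^{-u}\ge u/(1+u)$. The last bound turns (1) into
$$\frac1{k_{t-1}s_{t-1}}\le\frac1{k_{t-1}}+\frac1{k_ts_t}.$$
Summing over $2\le t\le T$ gives $k_1s_1\ge\lambda$, so $1-s\le e^{-k_1s_1}\le e^{-\lambda}$. For a constant profile, $s_{t-1}\ge1-e^{-s_t}$ when $t\ge2$. Hence $s_1\ge\sigma_T$, which gives the last claim. □

The honest verifier looks ahead through the policy's possible replies. It picks feedback that leads the policy along a history typical of the leaking deployment. The balance controls how many suitable branches remain, and forgery fails when they die out. If the balance grows linearly, the bound $e^{-\lambda}$ does not deteriorate with $T$. If it stays flat, each round is another opportunity for extinction.

**On novelty.** The one-round case is close to the results credited in Section 2. Applying those results separately in each round requires every round to pay for itself. It gives only $(1-1/e)^T$ when each round breaks even, and it needs a new $\ln\ln(NT)$ nats in every round for error $1/N$. Merging the rounds would let early replies depend on later feedback. Theorem 1 respects the order of play, gives $\sigma_{T+1}\sim2/T$ at reserve zero, and reaches error $1/N$ with a single reserve of $\ln T+\ln\ln N$ nats.

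## 5 AUDITS WITH FRESH EPISODES

A sufficiently frequent negative balance can be detected, even if later feedback restores it.

**Theorem 2 (Overdrafts are caught).** *Let $a<0$ and $\epsilon>0$. If $P$ does not have reserve $a$ up to $\epsilon$, then an $(N,1)$-audit catches it with*
$$N=\left\lceil\frac{2\ln(1/\delta)}{\epsilon\,(1-e^{a/2})^2}\right\rceil.$$

*Proof.* We separate $P$ from $\mathcal H$ in Hellinger distance and apply the classical test for convex hypotheses (Birgé, 1983; Le Cam, 1986). Put $\gamma:=\epsilon(1-e^{a/2})^2/2$.

Fix $P^*\in\mathcal H$ and its blind policy from Lemma 1. By hypothesis, some key $y$ gives the event $A=\{\min_t\beta_t<a\}$ probability greater than $\epsilon$. Partition $A$ by the first prefix $v$ at which the balance falls below $a$. Each such prefix satisfies $P^*_y(v)\le\rho(v)<e^aP_y(v)$. Thus $P^*_y(A)\le e^aP_y(A)$, and
$$\sum_h\Big(\sqrt{P_y(h)}-\sqrt{P^*_y(h)}\Big)^2\ge\Big(\sqrt{P_y(A)}-\sqrt{P^*_y(A)}\Big)^2\ge2\gamma.$$

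For a distribution $D$ on keys, define
$$\alpha(D,P^*):=\sum_{y,h}D(y)\sqrt{P_y(h)P^*_y(h)}.$$
We have shown that $\max_{P^*}\min_D\alpha\le1-\gamma$. The function $\alpha$ is continuous, linear in $D$ and concave in $P^*$. By the minimax theorem, one distribution $D$ satisfies $\alpha(D,P^*)\le1-\gamma$ for all $P^*\in\mathcal H$.

Let $P^\circ$ maximize $\alpha(D,\cdot)$. It is positive wherever $D(y)P_y(h)>0$. Otherwise, mixing in a small weight $w$ of the uniform family would gain order $\sqrt w$ and lose only order $w$. On this support put $R(y,h):=\sqrt{P_y(h)/P^\circ_y(h)}$, and put $R=0$ elsewhere. First-order optimality and direct calculation give
$$\mathbb E_{D,P^*}R\le\alpha(D,P^\circ)\le1-\gamma\quad(P^*\in\mathcal H),\qquad\mathbb E_{D,P}R^{-1}=\alpha(D,P^\circ)\le1-\gamma.$$

Draw $N$ independent keys from $D$, use distinct contexts, and reject if the product of the values of $R$ exceeds one. In each context, an honest deployment has a law in $\mathcal H$. Markov's inequality bounds both error probabilities by $(1-\gamma)^N\le\delta$. □

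In the other direction, forgery limits the power of every audit.

**Theorem 3 (Reserves hide leaks).** *If $P$ keeps the profile $(k_t)$ up to $\epsilon$, every $(N,1)$-audit has power at most*
$$\delta s^{-N}+N\epsilon.$$

*Proof.* Draw an independent codebook for every context and use the verifier of Theorem 1. Every realization is honest, so the audit rejects this mixture with probability at most $\delta$.

Fix the audit's coins. A sequence of histories $h^1,\dots,h^N$ then determines the contexts and keys it chooses. The contexts are distinct, so the sequence has probability
$$\prod_iP^*_{y_i}(h^i)\ge s^N\prod_i\theta_{y_i}(h^i)$$
under the mixture. Sum over rejected sequences and average over the coins. Under $P$, the probability of rejecting with all histories good is at most $\delta s^{-N}$. Some history fails to be good with probability at most $N\epsilon$. □

**Corollary 1 (Hiding a complete leak).** *Let the log be $(\tau,\hat y)$, with $P_y(\tau)\le e^{-\eta}$ for all $y,\tau$. Suppose some distribution $\rho_0$ on outputs passes every key with probability at least $q>0$. A leaking policy that samples from $\rho_0$ conditioned on passing has success one and reserve $\eta-\ln(1/q)$. If $\tau$ is uniform on $K$ values, every $(N,1)$-audit has power at most $\delta\,(1-(1-q)^K)^{-N}$.*

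*Proof.* We have $P_y(\tau,\hat y)\le e^{-\eta}\rho_0(\hat y)/q$. In the uniform case, (1) with $T=1$ and $k_1=qK$ gives $s=1-(1-q)^K$. Apply Theorem 3. □

A leaking policy can produce uniform transcripts with an ordinary pass/fail verifier and a fixed number of rounds. It submits passing or failing candidates according to fair coins, provided both kinds exist and candidates are not logged.

**The operating envelope.** Take the ledger's parameters $q=\delta=0.05$ and $N=4000$. With eight verdict bits, $(1-q)^{256}<2\times10^{-6}$. Every fresh-episode audit then has power below $0.0505$ against the leak of Corollary 1.

Seven bits can be audited on some tasks. Let the key be a uniform subset of $[M]$ of size $qM$, and let an output pass if it belongs to the subset. The decoy success rate is exactly $q$. A codebook contains at most $K$ outputs, so honest success is at most
$$1-\binom{M-K}{qM}\Big/\binom M{qM}\ \longrightarrow\ 1-(1-q)^K\qquad(M\to\infty).$$
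For $K=128$ and large $M$, rejecting when all 4000 episodes pass has false-alarm probability below $0.004$. It catches every deployment with success one. These two calculations are the audit counterparts of Proposition 2.1 and Lemma 2.4 of Oufkir et al. (2024).

## 6 AUDITS WITH REPLAY

Reusing a context forces an honest policy to reuse its codebook. A forgery must then explain several episodes at once.

**Theorem 4 (Forgery under replay).** *If $P$ keeps the profile $(k_t)$ up to $\epsilon$, every $(N,r)$-audit has power at most*
$$\delta e^{Nr/\lambda}+\frac{Nr}{2\lambda}+N\epsilon.$$
*For reserve $a$, this holds with $\lambda=e^a/T$.*

*Proof.* Draw an independent codebook for each context, as in Theorem 1. Define
$$w_y(h):=\frac{\theta_y(h)}{\rho(h)},\qquad W_y:=\sum_{h\text{ offered}}w_y(h),$$
with $0/0=0$. On key $y$, the verifier picks an offered history with probability $w_y(h)/W_y$, or arbitrarily if $W_y=0$. Every realization is honest.

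*One context.* Consider keys $y_1,\dots,y_n$ and histories $h^1,\dots,h^n$ with $\theta_{y_i}(h^i)>0$ and distinct first feedback symbols. Let $E$ be the event that all of them are offered. They lie in independent subtrees, so $\Pr(E)=\prod_i\rho(h^i)$. The probability of observing them is therefore
$$\prod_i\theta_{y_i}(h^i)\cdot\mathbb E\Big[\prod_iW_{y_i}^{-1}\,\Big|\,E\Big].\tag{5}$$

We bound $\mathbb E[W_y\mid E]$ for any key $y$. A history whose first symbol is not among the observed ones is still offered with probability $\rho(h)$. These histories contribute at most one.

Any other history $h$ shares its first symbol with exactly one $h^i$. Let $t\ge1$ be the length of their longest common feedback prefix. Given $E$, the history $h$ can be offered only if $h_t=h^i_t$. It is then offered with probability $\rho(h)/\rho(h^i_t)$. By (3),
$$\mathbb E[W_y\mid E]\le1+\sum_{i=1}^n\sum_{t=1}^T\frac{\theta_y(h^i_t)}{\rho(h^i_t)}\le1+\frac n\lambda.$$
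The function $(u_i)\mapsto\prod_iu_i^{-1}$ is convex on the positive orthant. By Jensen's inequality, the expectation in (5) is at least $(1+n/\lambda)^{-n}\ge e^{-n^2/\lambda}$.

*The whole audit.* Fix the audit's coins. Call a sequence *regular* if all histories are good and no two in the same context share their first symbol. Its probability under the mixture factors over contexts. The numbers $n_x$ of episodes in each context satisfy $\sum_xn_x^2\le Nr$. A regular sequence is thus at least $e^{-Nr/\lambda}$ times as likely under the mixture as under $P$. Averaging over the coins, regular sequences contribute at most $\delta e^{Nr/\lambda}$ to the power.

By (3), an episode of $P$ is good and begins with a specified symbol $b$ with probability at most $\sum_z\rho(bz)/k_1=1/k_1\le1/\lambda$. There are at most $Nr/2$ pairs of episodes sharing a context. Irregular sequences therefore have probability at most $N\epsilon+Nr/(2\lambda)$. □

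For example, take ten rounds and a reserve of 50 nats. An audit with $\delta=0.05$, a billion episodes and unrestricted replay has power below $0.052$.

**Corollary 2 (Calling the verifier does not help).** *Suppose the audited verifier draws feedback from kernels $\pi_t(\cdot\mid h_{t-1},y)$. Theorems 3 and 4 remain true if the auditor may replace any episodes by sessions in which it supplies the replies itself, with sessions counted toward $N$ and $r$.*

*Proof.* Simulate a session from a hidden episode $h$. Return the feedback of $h$ while all earlier replies agree with $h$, and use $\pi$ after the first disagreement. If $h\sim P_y$, the next symbol has law $\pi_t(\cdot\mid\text{session history},y)$ in both cases. The simulation is therefore exact for the audited deployment.

Define the forged verifier to answer sessions by the same rule. The forged deployments remain honest. On both $P$ and the forged mixture, the audit is now simulated by a procedure that uses episodes alone. The proofs of Theorems 3 and 4 used the false-alarm guarantee only on that mixture, so they apply. □

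## 7 THE BRANCHING FAMILY

One family shows that all three lower bounds are sharp, the replay bound up to a constant in the reserve.

**Definition 4 (Branching family).** Choose rational $p_1,\dots,p_T\in(0,1]$ and an integer $M$ with every $p_tM$ integral. A key assigns to each feedback prefix $b_{1:t}$ a subset $A_y(b_{1:t})\subseteq[M]$ of size $p_tM$. Feedback symbols are independent and uniform. The leaking policy replies uniformly from $A_y(b_{1:t})$. A history is *admissible* if every reply lies in its assigned subset.

**Proposition 1 (Exact tightness).** *Put $k_t=\prod_{i\le t}K_ip_i$. The branching family keeps this profile and satisfies*
$$\min_{P^*\in\mathcal H}\max_y\mathrm{TV}(P_y,P^*_y)=1-s.$$
*The greatest power of an $(N,1)$-audit is exactly $\min\{1,\delta s^{-N}\}$.*

*Proof.* For the uniform blind policy, $\beta_t=\ln k_t$ on every admissible history.

Fix any codebook and draw the key uniformly. The reply at each depth-$t$ node lies in its subset with probability $p_t$, independently across nodes. The offered admissible prefixes thus form a branching process whose offspring law in generation $t$ is $\mathrm{Bin}(K_t,p_t)$. Its survival probabilities satisfy $s_{t-1}=1-(1-p_ts_t)^{K_t}$, which is (1).

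An honest episode with a uniform key is therefore admissible with probability at most $s$. An episode of $P$ is always admissible, so the distance is at least $1-s$. For the audit, draw independent uniform keys and reject with probability $\min\{1,\delta s^{-N}\}$ if all histories are admissible. Theorems 1 and 3 give the matching bounds. □

Let the *critical reserve* $a^*(N,T,r)$ be the supremum of all $a$ such that some $T$-round deployment with reserve $a$ is caught by an $(N,r)$-audit. The supremum ranges over all finite alphabets and key sets.

**Theorem 5 (The critical reserve).**

(a) *Over $T$-round deployments with reserve $a$, the supremum of $\min_{P^*\in\mathcal H}\max_y\mathrm{TV}(P_y,P^*_y)$ is $\exp(-\sigma_Te^a)$.*

(b) *For all $N,T\ge1$,*
$$e^{a^*(N,T,1)}=\frac1{\sigma_T}\ln\frac1{1-\big(\delta/(1-\delta)\big)^{1/N}}.$$
*For fixed $\delta$, this gives $a^*(N,T,1)=\ln(T/2)+\ln\ln N+o(1)$ as $N,T\to\infty$.*

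(c) *There is a constant $C_\delta$ such that, for all $T\ge1$ and $2\le r\le N$,*
$$\frac\delta{16}\,TNr\le e^{a^*(N,T,r)}\le C_\delta\,TNr.$$

*Proof.* For rational $k>0$ and an integer $K\ge k$, use the branching family with every $K_t=K$, with $p_1=k/K$, and with $p_t=1/K$ for $t\ge2$. Its balance equals $\ln k$ in every round. As $K\to\infty$, recursion (1) gives
$$s_1\to\sigma_T,\qquad s\to1-e^{-k\sigma_T}.\tag{6}$$

(a) Theorem 1 gives the upper bound. Proposition 1 and (6), with $k\downarrow e^a$, give the lower bound.

(b) By Theorems 1 and 3, catching a deployment with reserve $a$ requires
$$\big(1-\exp(-\sigma_Te^a)\big)^N\le\delta/(1-\delta).$$
Solving for $e^a$ gives the upper bound. For any rational $k$ strictly below the stated value, (6) gives $s^N<\delta/(1-\delta)$ for large $K$. Proposition 1 then supplies the audit. The asymptotic form follows from (2) and $1-(\delta/(1-\delta))^{1/N}=\Theta_\delta(1/N)$.

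(c) Choose $u_0>0$ with $\delta e^{u_0}+u_0/2<1-\delta$. Theorem 4 gives the upper bound with $C_\delta=1/u_0$.

For the lower bound, take any rational $0<k\le\delta TNr/16$. By (2) and (6), we can choose $K$ so large that $s_1\le2/T$ and $Nr/(2K)\le\delta$. Use $J=\lfloor N/r\rfloor$ contexts. In each, draw an independent uniform key and run it $r$ times. Reject if all histories are admissible and the first symbols within each context are distinct. Under $P$, this happens with probability at least $1-Nr/(2K)\ge1-\delta$.

Now fix an honest deployment and one context. Let $L$ be the number of first symbols that begin an offered admissible history. As in Proposition 1,
$$\mathbb EL=Kp_1s_1\le\ell,\qquad\text{where }\ell:=2k/T.$$
Put $u=\binom r2$. Given the key, the $r$ episodes are independent and identically distributed. If $L<r$, they cannot all be admissible with distinct first symbols. If $L\ge r$, Maclaurin's inequality shows that this probability is largest for the uniform law on the $L$ symbols. It is then at most
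$$\prod_{i=0}^{r-1}(1-i/L)\le e^{-u/L}\le\frac L{L+u}.$$
The bound $L/(L+u)$ holds in both cases and is concave and increasing in $L$. Averaging over the key gives at most $\ell/(\ell+u)$.

The contexts are independent, and $Ju\ge Nr/8$. The false-alarm probability is therefore at most
$$(1+u/\ell)^{-J}\le\frac\ell{Ju}\le\frac{16k}{TNr}\le\delta.\qquad\square$$

Without replay, squaring the number of episodes raises the critical reserve by only about one bit. Using each context twice raises the dependence on $N$ from $\ln\ln N$ to $\ln N$, and unrestricted replay raises it to $2\ln N$. In each case, $T$ logged rounds add $\ln T+O(1)$.

## 8 LIMITATIONS

The lower bounds concern audits that are valid for every honest verifier. They do not cover an auditor who trusts a known verifier mechanism, inspects the code, or overwrites feedback while keeping the key fixed. The forged deployments may be computationally expensive.

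The audit of Theorem 2 is tailored to the suspected deployment, and we make no claim that it can be computed efficiently. Between zero and the critical reserve, the reserve alone does not decide detectability. Sharpness uses large alphabets, and the replay threshold is determined only up to an additive constant depending on $\delta$. We have not measured the reserve of any real system. In particular, a high text price in the ledger does not imply a high reserve, because text determined by the key and the history deposits nothing.

## 9 CONCLUSION

For audits that must accept every honest protocol, unexplained randomness in the feedback determines how much leakage can hide. An overdraft of the running balance can be certified, while a sufficient reserve allows an honest forgery. The critical reserve is $\ln T+\ln\ln N+O(1)$ with fresh contexts and $\ln(TNr)+O(1)$ with replay. Auditing beyond these limits requires assumptions about the protocol or stronger access to it, such as control of its messages.

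## AI USE STATEMENT

The results and text were produced by a language model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

All proofs appear in the main text. There are no experiments. Numerical values are evaluations of the displayed formulas or parameters quoted from Anonymous (2026).
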